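# A Short Proof for Maximizing the Ratio of Split to Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ objects with pairwise dissimilarities, consider the problem of partitioning them into $k$ clusters so that the ratio of split to diameter is largest. Wang and Chen proved that the problem is solvable exactly in time $O(n^3)$ for $k = 2$, is NP-hard for $k \geq 3$, and has an $O(n^3)$-time 2-approximation under the triangle inequality. We give a short, self-contained proof of all three statements. For the hardness, isolated vertices added to a coloring instance make the split constant. For the algorithms, we repeatedly find a partition of small diameter and tie together the closest pair that it separates. The analysis examines only one round of this loop, and it uses no spanning trees, odd cycles or contracted graphs. The hardness proof also shows that the factor 2 is best possible unless P = NP.

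## 1. Introduction

A good clustering keeps similar objects together and dissimilar objects apart. The *diameter* of a partition, its largest dissimilarity inside a cluster, measures homogeneity. The *split*, its smallest dissimilarity between clusters, measures separation. Their ratio is also known as the Dunn index [Dunn, 1974].

Each criterion alone is well understood. Single linkage maximizes the split, and the trade-off with the diameter was studied in [Delattre & Hansen, 1980]. For two clusters, the diameter can be minimized in polynomial time [Rao, 1971; Hubert, 1973], for instance by bicoloring a maximum spanning tree [Guénoche et al, 1991; Monma & Suri, 1991]. For more clusters, minimizing the diameter is as hard as graph coloring [Brucker, 1978], and farthest-point clustering approximates it within a factor of 2 in a metric [Gonzalez, 1985].

Wang and Chen studied the problem of maximizing the ratio of split to diameter (MRSD). Their main result [Wang & Chen, 2012, Theorems 3.1 and 4.2–4.5] has three parts:

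(a) For each $k \geq 3$, the decision problem is NP-complete, even under the triangle inequality.

(b) For $k = 2$, an optimal partition can be found in time $O(n^3)$, without the triangle inequality.

(c) For $k \geq 3$, under the triangle inequality, at least half the optimal ratio can be achieved in time $O(n^3)$.

In this paper, we prove (a) in one paragraph and derive (b) and (c) from three short lemmas. The only external result we use is the NP-completeness of graph coloring.

We keep Wang and Chen's plan of alternately merging objects and minimizing the diameter. Tightening a bottleneck and solving again is an older device for ratio problems [Martins, 1984]. The pattern of recording a candidate and then merging one pair also appears in the minimum cut algorithm of [Stoer & Wagner, 1997]. Our two subroutines adapt the classical greedy methods cited above. The contribution is the direct reduction and the shorter analysis.

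Section 2 fixes the notation. Section 3 proves (a), and Section 4 proves (b) and (c). Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2. Preliminary and Problem Formulation

Let $V$ be a set of $n$ objects, and let $2 \le k \le n$. Each pair has a *length* $d(u,v) = d(v,u) \geq 0$, with $d(v,v) = 0$. We assume the triangle inequality only where stated. Comparisons and arithmetic on lengths take unit time.

A *$k$-partition* divides $V$ into exactly $k$ nonempty clusters. It *joins* a pair of objects if they lie in the same cluster, and *separates* the pair otherwise.

**Definition 2.1.** For a $k$-partition $P$, the *split* $s(P)$ is the least length of a separated pair, and the *diameter* $d(P)$ is the greatest length of a joined pair.

**Definition 2.2.** MRSD asks for a $k$-partition maximizing
$$\rho(P) = s(P)/d(P),$$
where $\rho(P) = \infty$ if $d(P) = 0$. The decision problem asks, for rational lengths and a rational $\lambda$, whether some $k$-partition has $\rho(P) \geq \lambda$.

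## 3. The NP-hardness of MRSD

A graph is *$k$-colorable* if its vertices can be colored with at most $k$ colors so that adjacent vertices differ. For each fixed $k \geq 3$, deciding this is NP-complete [Garey & Johnson, 1979]. We use the usual encoding of a graph by two lengths, after adding isolated vertices.

**Theorem 3.1.** For each $k \geq 3$, the decision problem of MRSD is NP-complete, even under the triangle inequality.

**Proof.** A partition is a certificate, so the problem is in NP. Given a nonempty graph $H$, let $V$ consist of its vertices and $k$ new isolated vertices. Give length 2 to the edges of $H$ and length 1 to all other pairs of distinct objects. These lengths satisfy the triangle inequality. Every $k$-partition separates a new vertex from some other object, so its split is 1. Its ratio is therefore 1 if it joins no edge of $H$, and $1/2$ otherwise. A partition joining no edge gives a $k$-coloring of $H$. Conversely, a $k$-coloring gives such a partition once we put one new vertex in each color class. Hence ratio 1 is attainable if and only if $H$ is $k$-colorable. □

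Only the ratios 1 and $1/2$ occur in this proof. Thus approximating MRSD within any factor less than 2 is also NP-hard.

## 4. The Algorithms

Both algorithms maintain a partition $\mathcal{B}$ of $V$ into *blocks*, which are sets of objects required to stay together. The objects and their lengths never change.

**Definition 4.1.** A $k$-partition *respects* $\mathcal{B}$ if each block lies inside one cluster. An *$\alpha$-routine* takes any $\mathcal{B}$ with at least $k$ blocks and returns, in time $O(n^2)$, a $k$-partition $P$ respecting $\mathcal{B}$ such that
$$d(P) \leq \alpha\, d(Q) \quad \text{for every $k$-partition $Q$ respecting } \mathcal{B}. \qquad (1)$$

Fig. 1 turns such a routine into an algorithm for MRSD.

```
B ← the partition of V into singletons;
while (B has at least k blocks)
    P ← Routine(B);
    (u, v) ← a shortest pair separated by P;
    unite the blocks of u and v;
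end while
return a partition of largest ratio among those found;
```

*Figure 1.* The common loop.

**Lemma 4.1.** With an $\alpha$-routine, the algorithm of Fig. 1 takes time $O(n^3)$ and achieves at least $1/\alpha$ times the optimal ratio.

**Proof.** Since $P$ respects $\mathcal{B}$, the objects $u$ and $v$ lie in different blocks. So there are $n - k + 1$ rounds. Each takes time $O(n^2)$, including a scan of all pairs to find $(u,v)$ and $\rho(P)$.

Let $Q$ be an optimal $k$-partition. It respects the initial singletons, but it cannot respect the final $k - 1$ blocks. Consider the round in which it stops respecting $\mathcal{B}$. It respects the blocks given to the routine, so $d(P) \leq \alpha\, d(Q)$. It must separate $u$ and $v$, so $s(Q) \leq d(u,v) = s(P)$. Hence $\rho(P) \geq \rho(Q)/\alpha$. □

It remains to supply the routines. The split plays no further part.

### 4.1 An Exact Algorithm for Bipartition

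For $k = 2$, we use the routine of Fig. 2. It is the classical greedy bipartition applied to blocks, and we verify it by an exchange argument.

```
color one block black;
while (some object is uncolored)
    (u, v) ← a longest pair with u colored and v uncolored;
    give the block of v the color opposite to that of u;
end while
return the black and white classes;
```

*Figure 2.* The routine for $k = 2$.

**Lemma 4.2.** For $k = 2$ and arbitrary lengths, Fig. 2 is a 1-routine.

**Proof.** The first iteration colors a block white, so the output $P$ is a 2-partition respecting $\mathcal{B}$. Fix $Q$ as in (1), and let $D = d(Q)$. Call a map $f : V \to \{\text{black}, \text{white}\}$ *good* if it is constant on each block and gives different colors to the ends of every pair longer than $D$. We show that the routine's partial coloring always extends to a good map. At the end, this gives $d(P) \leq D$.

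Initially $Q$ provides a good extension. Let $f$ be a good extension just before an iteration that chooses $(u,v)$. If $f(u) \neq f(v)$, then $f$ is still an extension afterwards. If $f(u) = f(v)$, then $d(u,v) \leq D$. By the choice of $(u,v)$, no pair longer than $D$ then has exactly one colored end. So reversing $f$ on all uncolored objects keeps it good, and gives the block of $v$ the required color.

For the runtime, let each uncolored object store its farthest colored object. Choosing a pair takes time $O(n)$, as does updating these records when one object is colored. The total is $O(n^2)$. □

Lemmas 4.1 and 4.2 give part (b).

**Theorem 4.1.** For $k = 2$ and arbitrary lengths, MRSD can be solved exactly in time $O(n^3)$.

### 4.2 An Approximation Algorithm for Multipartition

For an object $c$ and a block $X$, let
$$r(c,X) = \max_{x \in X} d(c,x).$$
Given a set of objects called *centers*, the *score* of $X$ is the least $r(c,X)$ over the centers $c$. The same score is used for must-link constraints in [Guo et al, 2025]. Fig. 3 applies the farthest-point rule of [Gonzalez, 1985] to it, and the proof adapts the standard covering argument for that rule.

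```
make an arbitrary object a center;
while (there are fewer than k centers)
    X ← a block of largest score among those containing no center;
    make an arbitrary object of X a center;
end while
assign each block containing a center to that center;
assign each other block X to a center c minimizing r(c, X);
return the k resulting clusters;
```

*Figure 3.* The routine for $k \geq 3$.

**Lemma 4.3.** Under the triangle inequality, Fig. 3 is a 2-routine.

**Proof.** The centers lie in $k$ distinct blocks, so the output $P$ is a $k$-partition respecting $\mathcal{B}$. Fix $Q$ as in (1), and let $D = d(Q)$. Say that a center $c$ *covers* $X$ if $r(c,X) \leq D$. A center covers every block in its own cluster of $Q$, including its own block.

Suppose some block is never covered. It is then a candidate of score greater than $D$ in every iteration, so each chosen block is uncovered when chosen. Thus each new center lies in a cluster of $Q$ that contains no earlier center. The $k$ centers therefore meet all $k$ clusters of $Q$ and cover every block, a contradiction.

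Hence every block is assigned to a center that covers it. Two objects $x, y$ assigned to the same center $c$ satisfy $d(x,y) \leq d(x,c) + d(c,y) \leq 2D$.

For each new center $c$, one pass over $V$ computes all $r(c,X)$ and updates the score and best center of each block. The total time is $O(kn)$, which is $O(n^2)$. □

Lemmas 4.1 and 4.3 give part (c).

**Theorem 4.2.** For $k \geq 3$ and lengths satisfying the triangle inequality, MRSD can be approximated within a factor of 2 in time $O(n^3)$, even when $k$ is part of the input.

## 5. The Comparison with Earlier Proofs

The only earlier proof of the whole result that we know is the original one, which uses ten lemmas. Table 1 shows what replaces each of its steps.

*Table 1.* The two proofs. Numbers in the middle column refer to [Wang & Chen, 2012].

| Task | Original proof | This paper |
|---|---|---|
| Hardness | A spanning tree description of split values, six cases for the complement graph, and two reductions through a restricted problem (Lemmas 3.1–3.5, Theorem 3.1) | One reduction, in which isolated vertices fix the split |
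| Control of the split | Merging along a minimum spanning tree, monotonicity of the splits, analysis of the last round, and one induction over rounds for each algorithm (Lemmas 4.2–4.5) | One round, in which $s(Q) \le d(u,v) = s(P)$ |
| Two clusters | A maximum spanning tree and odd cycles (Lemma 4.1), applied to a contracted graph | Reversal of the uncolored objects |
| More clusters | Farthest points in a contracted graph, its triangle inequality, and transfer of diameters back to the input | Farthest points among the original objects |

The main saving in the algorithms comes from merging the very pair that attains $s(P)$. The possible split values then never have to be identified or ordered. The proof of Lemma 4.1 still works if a round also unites other pairs of length at most $s(P)$, as the original algorithms do.

Related work supplies other routes to parts of the result. A lower bound on the split amounts to a set of must-link constraints [Davidson & Ravi, 2007]. The trade-off between separation and objectives such as the diameter is approximated in [Arutyunova et al, 2024] by trying each separation value and clustering a merged instance. Must-link sets are handled in [Guo et al, 2025] by contraction, a triangle inequality for the contracted distances, and a search for the radius. Constrained bipartition can be reduced to 2-SAT [Davidson et al, 2010], and a recent short treatment of minimum diameter bipartition argues by path parity in a maximum spanning tree [Xu & Yang, 2026]. The proof above needs none of these enumerations or auxiliary instances, and its cubic bound is simply at most $n$ rounds of quadratic work.

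## 6. Conclusion

We have reproved the three parts of Wang and Chen's result with the same hypotheses, guarantees and runtimes. The hardness follows from one reduction, which also shows that the factor 2 is optimal unless P = NP. Both algorithms follow from one loop, with a greedy routine for each case.
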